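\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\vz}{{\bm{z}}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\xref}[1]{\S\ref{#1}}
\newcommand{\header}[1]{\vspace{0.05in}\noindent\textbf{#1}}

\title{A Short Proof of the Tight $\ell_0$ Certificate\\
for Randomly Smoothed Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier on discrete data can be made provably robust by resampling its input coordinates at random. Lee, Yuan, Chang and Jaakkola determined the best $\ell_0$ guarantee that can be deduced from the score of the smoothed classifier. Their derivation, like its later simplifications, computes the masses of likelihood ratio regions and solves a linear program over them. We obtain the same guarantee by integrating the inequality $\Pr(A\setminus B)\geq \max\{\Pr(A)-\Pr(B),0\}$. The proof is self-contained, covers every dimension, alphabet size and noise level, and involves no linear program, multiplier or counting. It gives the certificate as one explicit sum, and a single evaluation of that sum gives the score needed to certify a radius. Their general point-wise lemma is proved in full along the way.
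\end{abstract}

\section{Introduction}

Changing a few pixels of an image, or a few tokens of a sentence, may be enough to change the output of a classifier. A certificate of robustness rules this out in a neighborhood of the input. Since the purpose of a certificate is to be trusted, its derivation should be easy to audit.

Randomized smoothing provides certificates for arbitrary base classifiers by averaging their predictions over noisy copies of the input~\cite{cohen,lecuyer}. For discrete inputs, the main result of Lee et al.~\cite{lee} is an $\ell_0$ certificate that is tight over all measurable classifiers. It is assembled from a general solution of the point-wise problem (their Lemma~2), a reduction to a canonical pair of inputs (Lemma~4), a count of the points in each region (Lemma~5), and a loop that inverts the resulting function (Algorithm~1). Bojchevski et al.~\cite{bojchevski} made the regions far fewer and their masses easier to compute. Theirs is the simplest complete derivation that we know, and it keeps the linear program and the greedy loop.

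In this work, we derive the certificate from one fact about events. Writing $s_+\triangleq\max\{s,0\}$,
\begin{equation}
\Pr(A\setminus B)\geq\big(\Pr(A)-\Pr(B)\big)_+,
\quad\text{with equality if } A\subseteq B \text{ or } B\subseteq A.
\label{eq:key}
\end{equation}
We let $A$ be the event that the base classifier returns the given label, and integrate over the sublevel sets $B$ of the likelihood ratio. The inequality shows that the certificate is valid, and the equality case shows that it is tight. The resulting formula involves only the law of the likelihood ratio at the clean input, and for discrete noise this law can be read off from one coordinate. Finally, exchanging the two inputs removes the need to invert anything. No external result is used in the proofs.

\section{Related Work}

Tight certificates are usually derived from the Neyman--Pearson lemma~\cite{neyman,tocher}, as Cohen et al.~\cite{cohen} did for Gaussian noise. Lee et al.~\cite{lee} prove a version for finitely many likelihood ratios and apply it to at most $(d+1)^2$ regions in dimension $d$. Bojchevski et al.~\cite{bojchevski} observe that the coordinates on which the two inputs agree can be ignored, which leaves $2r+1$ regions at distance $r$. We use their observation. Recent treatments present the same computation as a fractional knapsack problem~\cite{chen,delattre}, and Delattre et al.~\cite{delattre} regard the atoms of the likelihood ratio as an obstacle to a closed form.

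A second route is convex duality~\cite{dvijotham,saxena,zhang}, which expresses the certificate as a maximum over multipliers. Tabri~\cite{tabri} recently proved the Neyman--Pearson lemma itself by partial matching and complementary slackness. The privacy literature contains closely related calculations. It is standard there to view a log-likelihood ratio as a sum of independent steps~\cite{sommer}, and exact composition theorems are known for two-valued~\cite{kairouz} and three-valued~\cite{ghazi} steps. Our exchange of the two inputs is the symmetry of trade-off functions described by Dong et al.~\cite{dong}.

Our main tool is also classical. Integrating an inequality between level sets is the layer-cake proof of the Hardy--Littlewood rearrangement inequality~\cite{lieb}, and Schied~\cite{schied} applies that inequality to Neyman--Pearson problems. The integral in Lemma~\ref{lem:general} is equivalent to the description of the risk of a binary experiment by an integrated quantile function~\cite[Proposition~1]{gushchin}. What we add is the short derivation of the complete $\ell_0$ certificate from these ingredients, together with its expression in Eqs.~(\ref{eq:closed})--(\ref{eq:radius}), which we have not seen stated elsewhere.

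\section{Certification Methodology}

We keep the setting and notation of~\cite{lee}. A randomization $\phi$ turns $\vx\in\gX$ into a random point whose mass or density at $\vz$ is written $\Pr(\phi(\vx)=\vz)$. A classifier $f$ is a measurable, possibly random, map from $\gX$ to a set $\gY$ of at least two labels; its internal randomness is independent of $\phi$. We fix $y\in\gY$ and call $\Pr(f(\phi(\vx))=y)$ the \emph{score} of $f$ at $\vx$. We recall the problem in \xref{sec:framework}, show the idea on an example in \xref{sec:warmup}, state the results in \xref{sec:general}--\ref{sec:discrete}, and compare derivations in \xref{sec:compare}. The proofs are collected in Appendix~\ref{sec:proofs}.

\subsection{The Framework of Tight Certificates}
\label{sec:framework}

\header{Point-wise certificate.} If all we know about a classifier is its score $p$ at $\vx$, then the best lower bound on its score at $\bar\vx$ is
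\begin{equation}
\rho_{\vx,\bar\vx}(p)\triangleq
\min_{f:\ \Pr(f(\phi(\vx))=y)=p}\Pr(f(\phi(\bar\vx))=y).
\label{eq:target}
\end{equation}

\header{Regional certificate.} For inputs with $d$ coordinates and $p>1/2$, the certified $\ell_0$ radius $R(\vx,p)$ is the largest $r\in\{0,\dots,d\}$ such that $\rho_{\vx,\bar\vx}(p)>1/2$ whenever $\|\vx-\bar\vx\|_0\leq r$. Within this radius, $y$ keeps a strict majority. At any larger radius up to $d$, it loses that majority for some input and some classifier with score $p$ at $\vx$. Computing $\rho$ and $R$ exactly therefore establishes both validity and tightness.

\subsection{A Warm-up Example: a Single Layer}
\label{sec:warmup}

Consider the introductory example of~\cite{lee}, in which $\phi(\vx)$ is uniform on a cube of fixed size centered at $\vx\in\mathbb{R}^d$. Let $A$ be the event $f(\phi(\vx))=y$, and let $B$ be the event that $\phi(\vx)$ misses the cube centered at $\bar\vx$. The two densities agree where the cubes overlap, so
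\[
\Pr(f(\phi(\bar\vx))=y)\geq\Pr(A\setminus B)\geq\big(p-\Pr(B)\big)_+ .
\]
Both steps are equalities if $f$ never returns $y$ outside the first cube and one of $A,B$ contains the other.

\header{Discussion.} Here the relevant part of the law of $\phi(\bar\vx)$ is the law of $\phi(\vx)$ with one event deleted. For any other randomization, it is a superposition of such layers, and the deleted events are nested. A single classifier can then be the worst case in all layers at once.

\subsection{A General Lemma by Integrating the Layers}
\label{sec:general}

Let $\eta(\vz)\triangleq\Pr(\phi(\vx)=\vz)/\Pr(\phi(\bar\vx)=\vz)\in[0,\infty]$, with an arbitrary value where both likelihoods vanish. Define
\[
W\triangleq 1/\eta(\phi(\vx)),
\]
where $1/\infty=0$. This random variable is almost surely finite.

As in~\cite{lee}, suppose that $\gX$, which need not be countable, is partitioned into measurable regions $\gL_1,\dots,\gL_n$ on which $\eta$ takes constant values $\eta_1\geq\dots\geq\eta_n$. Write $P_i\triangleq\Pr(\phi(\vx)\in\gL_i)$ and $Q_i\triangleq\Pr(\phi(\bar\vx)\in\gL_i)$. The next statement is their Lemma~2 with an integral formula added.

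\begin{lemma}
\label{lem:general}
Given $p\in[0,1]$, let $H\in\{1,\dots,n\}$ be the least index with $\sum_{i\leq H}P_i\geq p$, and put $m\triangleq p-\sum_{i<H}P_i$. Let $f^*$ be any classifier that, at each point of $\gL_i$, returns $y$ with probability $1$ if $i<H$, with probability $m/P_H$ if $i=H$, and with probability $0$ if $i>H$.\footnote{We have $0\leq m\leq P_H$. The quotient $0/0$ can occur only when $p=0$, and we read it as $0$.} Then $\eta_H>0$, the minimum in Eq.~(\ref{eq:target}) is attained by $f^*$, and
\begin{equation}
\rho_{\vx,\bar\vx}(p)
=\int_0^\infty\big(p-\Pr(W\leq t)\big)_+\,\mathrm{d}t
=\sum_{i<H}Q_i+\frac{m}{\eta_H}.
\label{eq:integral}
\end{equation}
\end{lemma}

\begin{remark}
\label{rmk:shape}
The function $\rho_{\vx,\bar\vx}$ is continuous, convex and nondecreasing. It is strictly increasing when $\eta_1<\infty$. When also $\eta_n>0$, it maps $[0,1]$ bijectively onto itself.
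\end{remark}

\header{Discussion.} The last expression in Eq.~(\ref{eq:integral}) is the one found in~\cite{lee}. We work with the integral, which refers to no region, no cutoff $H$, and no probability at $\bar\vx$. To apply it, we only have to identify the law of $W$.

\subsection{The Discrete Distribution and \texorpdfstring{$\ell_0$}{l0} Robustness}
\label{sec:discrete}

Let $\gX=\{0,\frac1K,\dots,1\}^d$ for positive integers $K,d$, let $\alpha\in(0,1)$, and put $\beta\triangleq(1-\alpha)/K$. The randomization of~\cite{lee} acts independently on the coordinates. It keeps a coordinate with probability $\alpha$, and moves it to each of the other $K$ values with probability $\beta$.

Informally, each coordinate altered by the adversary multiplies $W$ by $\beta/\alpha$, $\alpha/\beta$ or $1$, so the logarithm of $W$ performs a random walk. To cover all noise levels together, set
\[
a\triangleq\max\{\alpha,\beta\},\qquad
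b\triangleq\min\{\alpha,\beta\},\qquad
\theta\triangleq b/a\in(0,1].
\]
Let $S_r$ be the sum of $r$ independent steps that equal $+1$, $-1$ and $0$ with probabilities $a$, $b$ and $1-a-b$, respectively.

\begin{theorem}[The tight $\ell_0$ certificate]
\label{thm:main}
For all $\vx,\bar\vx\in\gX$ with $\|\vx-\bar\vx\|_0=r$ and all $p\in[0,1]$,
\begin{equation}
\rho_{\vx,\bar\vx}(p)=\rho_r(p)\triangleq
\theta^r p+(1-\theta)\sum_{k=-r}^{r-1}\theta^k\big(p-\Pr(S_r>k)\big)_+ .
\label{eq:closed}
\end{equation}
This value is nonincreasing in $r$, and it exceeds $1/2$ exactly when $p>1-\rho_r(1/2)$. Hence, for $p>1/2$,
\begin{equation}
R(\vx,p)=\max\big\{r\in\{0,\dots,d\}:\ p>1-\rho_r(1/2)\big\}.
\label{eq:radius}
\end{equation}
\end{theorem}

The theorem includes Lemma~4 of~\cite{lee}, since Eq.~(\ref{eq:closed}) depends on the two inputs only through $r$. Together with Remark~\ref{rmk:shape}, it also identifies the number computed by their Algorithm~1:
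\[
\rho_r^{-1}(1/2)=1-\rho_r(1/2).
\]

\subsection{Connection to the Earlier Derivations}
\label{sec:compare}

\begin{table}[t]
\caption{The steps in three derivations of the same $\ell_0$ certificate.}
\label{tab:compare}
\centering
\small
\begin{tabular}{l*{3}{>{\raggedright\arraybackslash}p{0.24\textwidth}}}
\toprule
Step & Lee et al.~\cite{lee} & Bojchevski et al.~\cite{bojchevski} & This paper\\
\midrule
Optimality
& reduce to a linear program, then exchange mass
& the same linear program
& integrate Eq.~(\ref{eq:key})\\
\addlinespace
Probabilities
& count the points of up to $(d+1)^2$ regions
& multinomial masses of $2r+1$ regions
& the law of one factor of $W$\\
\addlinespace
Result
& a greedy loop for $\rho_r^{-1}(1/2)$
& a greedy loop for $\rho_r(p)$
& one sum for both\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} shows which steps have been removed. Our claim of a simpler proof concerns the complete certificate in Theorem~\ref{thm:main}. For the optimality of $f^*$ taken alone, the textbook Neyman--Pearson argument~\cite[Theorem~3.2.1]{lehmann} already takes only a few lines, and ours is no shorter. The two arguments differ in what they leave to be done. The textbook one starts from the optimal cutoff and compares each classifier with $f^*$, so one must still locate the cutoff and evaluate the score of $f^*$. Ours bounds each classifier directly by the final formula, and $f^*$ serves only as the case of equality.

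The sizes of the regions play no part in our proof. For completeness, we note that their formula, Lemma~5 of~\cite{lee}, can also be obtained one coordinate at a time.

\begin{remark}
\label{rmk:count}
If $\|\vx-\bar\vx\|_0=r$, then the number of $\vz\in\gX$ with $\|\vz-\vx\|_0=u$ and $\|\vz-\bar\vx\|_0=v$ is
\[
\sum_i\frac{(K-1)^j\,r!}{(u-i-j)!\,(v-i-j)!\,j!}\cdot\frac{K^i\,(d-r)!}{(d-r-i)!\,i!},
\qquad j\triangleq u+v-2i-r,
\]
where $i$ ranges over the integers for which every factorial has a nonnegative argument.
\end{remark}

\section{Computation in Practice}

\header{Exact arithmetic.} The tails $G_r(k)\triangleq\Pr(S_r>k)$ start from $G_0(k)=\one\{k<0\}$, and conditioning on the last step gives
\[
G_{r+1}(k)=a\,G_r(k-1)+b\,G_r(k+1)+(1-a-b)\,G_r(k).
\]
Thus all thresholds up to radius $r$ take $O(r^2)$ arithmetic operations in total, and they are rational when $\alpha$ is. As in~\cite{bojchevski}, the number of operations depends on neither $d$ nor $K$.

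\header{An ImageNet example.} Small radii can be done by hand. Take $K=255$ and $\alpha=1/2$, one of the ImageNet settings of~\cite{lee}, so that $\theta=1/255$. For $r\leq3$, the only tails in Eq.~(\ref{eq:closed}) that lie below $1/2$ are $G_2(1)=1/4$, $G_3(2)=1/8$ and $G_3(1)=1/2-3\theta/8$. Therefore
\[
\rho_1(1/2)=\frac{\theta}{2},\qquad
\rho_2(1/2)=\frac{\theta(1+\theta)}{4},\qquad
\rho_3(1/2)=\frac{\theta^2(3-\theta)}{4},
\]
and the thresholds for radii $1,2,3$ are about $0.998039$, $0.999016$ and $0.999988$. The experiments of~\cite{lee} use a $99.9\%$ Clopper--Pearson lower bound from $10^5$ samples, which is at most $0.001^{1/100000}<0.99994$. They can therefore never certify radius $3$ in this setting. This agrees with their Table~3, where the certified accuracy for $\alpha=0.5$ is $0.388$ at radius $2$ and zero from radius $3$ on.

\section{Conclusion}

The tight $\ell_0$ certificate is a weighted sum of elementary bounds on the probability of a set difference. It is tight because the deleted sets are nested, so one classifier meets all of these bounds together. This view yields the point-wise certificate and the certified radius directly as formulas.

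\appendix
\section{Proofs}
\label{sec:proofs}

The main result is proved in \xref{pf:general} and \xref{pf:main}, which do not rely on either remark.

\subsection{The proof of Lemma~\ref{lem:general}}
\label{pf:general}

\begin{proof}
Let $f$ have score $p$ at $\vx$, and let $A$ be the event $f(\phi(\vx))=y$. Then
\begin{equation}
\Pr(f(\phi(\bar\vx))=y)
\geq\E[W\one_A]
=\int_0^\infty\Pr\big(A\setminus\{W\leq t\}\big)\,\mathrm{d}t
\geq\int_0^\infty\big(p-\Pr(W\leq t)\big)_+\,\mathrm{d}t .
\label{eq:chain}
\end{equation}
The first step discards the points with $\eta(\vz)=0$ and uses $\Pr(\phi(\bar\vx)=\vz)=\Pr(\phi(\vx)=\vz)/\eta(\vz)$ on the rest. The second uses $W=\int_0^\infty\one\{W>t\}\,\mathrm{d}t$, and the third is Eq.~(\ref{eq:key}).

Now take $f=f^*$, whose score at $\vx$ is $\sum_{i<H}P_i+m=p$. The regions with $\eta_i>0$ come first and carry all the mass of $\phi(\vx)$, so $\eta_H>0$. Thus $f^*$ never returns $y$ at a discarded point, and the first step is an equality. Each event $\{W\leq t\}$ has the form $\{\phi(\vx)\in\bigcup_{i\leq j}\gL_i\}$ with $0\leq j\leq n$. Up to null events, it lies inside $A$ if $j<H$ and contains $A$ otherwise, so the third step is an equality too. Hence $f^*$ is a minimizer, and the minimum equals both the integral and $\E[W\one_A]=\sum_{i<H}Q_i+m/\eta_H$.
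\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}
\label{pf:main}

\begin{proof}
\emph{The formula.} Since $\gX$ is finite, Lemma~\ref{lem:general} applies with the level sets of $\eta$ as regions. The variable $W$ is a product of independent factors, one for each coordinate. If $\vx_i=\bar\vx_i$, the factor is $1$. Otherwise it is $\beta/\alpha$ when $\phi(\vx)_i=\vx_i$ (probability $\alpha$), it is $\alpha/\beta$ when $\phi(\vx)_i=\bar\vx_i$ (probability $\beta$), and it is $1$ in the remaining cases. So $W$ has the law of $\theta^{S_r}$. Consequently, $\Pr(W\leq t)$ equals $0$ for $t<\theta^r$, equals $\Pr(S_r>k)$ for $\theta^{k+1}\leq t<\theta^k$, and equals $1$ for $t\geq\theta^{-r}$. Integrating over these intervals in Eq.~(\ref{eq:integral}) gives Eq.~(\ref{eq:closed}).

\emph{Monotonicity in $r$.} The probability that $f^*(\vz)=y$ is a function of $\eta(\vz)$, so it depends only on the $r$ coordinates where $\vx$ and $\bar\vx$ differ. If $r<d$, changing one further coordinate of $\bar\vx$ therefore leaves the score of $f^*$ at $\bar\vx$ equal to $\rho_r(p)$. Hence $\rho_{r+1}(p)\leq\rho_r(p)$.

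\emph{The threshold.} Let $s,t\in[0,1]$ satisfy $\rho_r(s)\leq t$. Take a minimizer with score $s$ at $\vx$, and form a classifier that returns $y$ exactly when the minimizer does not. Its score is $1-\rho_r(s)$ at $\bar\vx$ and $1-s$ at $\vx$. By Eq.~(\ref{eq:closed}), $\rho_{\bar\vx,\vx}=\rho_r$ is nondecreasing, so
\[
\rho_r(1-t)\leq\rho_r\big(1-\rho_r(s)\big)\leq 1-s .
\]
Applying this implication to $(s,t)=(p,1/2)$ and to $(s,t)=(1/2,1-p)$ shows that $\rho_r(p)\leq1/2$ if and only if $\rho_r(1/2)\leq1-p$. With the monotonicity in $r$, this gives Eq.~(\ref{eq:radius}).
\end{proof}

\subsection{The proofs of Remarks~\ref{rmk:shape} and~\ref{rmk:count}}

\begin{proof}[Proof of Remark~\ref{rmk:shape}]
As $W$ takes finitely many values, the integral in Eq.~(\ref{eq:integral}) is a finite nonnegative combination of functions $p\mapsto(p-c)_+$. It is therefore continuous, convex and nondecreasing. If $\eta_1<\infty$, the range $0\leq t<1/\eta_1$ contributes the strictly increasing term $p/\eta_1$. Finally, $\rho_{\vx,\bar\vx}(0)=0$ and $\rho_{\vx,\bar\vx}(1)=\E[W]=\sum_{i:\,\eta_i>0}Q_i$, which is $1$ when $\eta_n>0$.
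\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:count}]
Summing over each coordinate separately gives
\[
\sum_{\vz\in\gX}s^{\|\vz-\vx\|_0}\,t^{\|\vz-\bar\vx\|_0}
=\big(s+t+(K-1)st\big)^r\,(1+Kst)^{d-r}.
\]
A term $s^ut^v$ arises by choosing $Kst$ in $i$ factors, $(K-1)st$ in $j$ factors, $s$ in $u-i-j$ factors and $t$ in $v-i-j$ factors. The last three numbers add up to $r$, so $j=u+v-2i-r$. The multinomial theorem now gives the stated sum.
\end{proof}

\end{document}
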